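\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\h}{\mathsf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Secure Identification for Fading Multi-Antenna Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Over a fixed discrete or Gaussian wiretap channel, secure identification obeys a dichotomy. Its capacity is the Shannon capacity of the main channel if the secrecy capacity is positive, and zero otherwise. A wireless sender, however, often knows only the statistics of the channels. We consider slow fading Multiple-Input Multiple-Output (MIMO) Gaussian wiretap channels with arbitrary fading laws and channel state information at the receivers only. We determine the secure identification capacity when either the leakage or the error of the second kind vanishes. For full-rank fading we determine it at all nontrivial error and leakage levels, unless the wiretapper has more antennas than the receiver and fewer than the sender. In that remaining case we show that our formula can fail. The formula is an optimization over increasing sets of positive semidefinite matrices and involves no limit in the blocklength. It shows that security can have a price, and that secure identification can be possible although the secrecy capacity is zero. For vanishing leakage or vanishing error of the second kind, the same formula holds for every mixture of discrete memoryless wiretap channels. For block fading with finite mean gain and sufficiently long coherence time, secure identification achieves the ergodic capacity unless the wiretapper can simulate the receiver. With two or more transmit antennas, no fixed coherence time suffices for all fading laws.
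\end{abstract}

\section{Introduction}
\subsection{Motivation}
In Shannon's transmission problem \cite{Shannon}, the receiver has to reconstruct the message. In the identification problem of Ahlswede and Dueck \cite{AD}, he only has to decide whether the message equals one of his own choice. With randomized encoding, the number of messages then grows doubly exponentially in the blocklength. Ahlswede and Zhang \cite{AZ} added a wiretapper who must be unable to take such decisions. They found that this requirement costs no rate as soon as the secrecy capacity is positive. Labidi, Deppe and Boche \cite{LDB} carried this dichotomy over to the scalar Gaussian wiretap channel. They also treated MIMO channels without a wiretapper and proposed secure identification over MIMO channels for further research.

If the sender knows both channel matrices, one expects the dichotomy to persist, and it does. For the wireless applications that motivate \cite{LDB}, the important case is that of a sender who does not know them. Two obstacles then appear. First, the known robust dichotomy theorems \cite{BD,BDW} are stated in terms of the secrecy capacity. For general compound and mixed channels, only multi-letter descriptions of this quantity are available \cite{BBS,BL}. In the MIMO case it is known for special uncertainty sets \cite{SL}. Second, under slow Rayleigh fading the errors cannot vanish at any positive rate. One therefore needs the trade-off between rate, errors and leakage, on which a dichotomy theorem is silent.

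Identification without a wiretapper has been studied for slow fading MIMO channels in \cite{EWDB} and for compound MIMO broadcast channels in \cite{RPD}. Watanabe \cite{Wat} treated general channels with vanishing error of the second kind, again without a wiretapper. Lin et al.\ \cite{Lin} used couplings of fading gains as sufficient conditions for degradedness. To our knowledge, the secure identification capacity under fading has not been determined before.

\subsection{Contributions}
We describe a receiver with channel matrix $\mathbf H$ and noise variance $\sigma^2$ by the state $\mathbf H^\h\mathbf H/\sigma^2$, and we compare states in the positive semidefinite order. The states in which identification succeeds form an increasing set. We show that, up to arbitrarily small probability, the sender can choose \emph{any} increasing set, identify at its compound capacity inside it, and leak nothing outside it.

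Our main result, Theorem~\ref{thm:main}, states that a random choice among such sets is optimal in each of three cases: vanishing error of the second kind, vanishing leakage, and full-rank fading outside the antenna range $N_R<N_E<N_T$. Here $N_T$, $N_R$ and $N_E$ count the antennas of the sender, the receiver and the wiretapper. No degradedness is assumed. The consequences are as follows.
\begin{itemize}
\item The largest advantage of the receiver over the wiretapper is an optimal transport cost $\tau$ between the two fading laws.
\item When errors and leakage vanish, there is still a dichotomy. Its condition is $\tau=1$, which can hold although the secrecy capacity is zero.
\item At fixed errors, the secure capacity can lie strictly between zero and the capacity without a wiretapper.
\end{itemize}
An example with $(N_R,N_E,N_T)=(1,2,3)$ shows that the restriction on the antennas cannot be dropped.

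Theorem~\ref{thm:dmc} proves the same formula for all mixtures of discrete memoryless wiretap channels, with the less noisy order, when the leakage or the error of the second kind vanishes. Theorem~\ref{thm:block} treats block fading with finite mean gain. There, $\tau>0$ is the exact condition for secure identification at long coherence times. With two or more transmit antennas, it is not sufficient at any fixed coherence time.

The direct part combines the coloring construction of \cite{ADf,AZ} with the secret sharing scheme of Benaloh and Leichter \cite{BeL}. A connection between secret sharing and compound wiretap channels was used in the opposite direction in \cite{Zou}. The converse starts from the resolvability method of Han and Verd\'u \cite{HV}. Its new step extracts increasing sets of large compound capacity from an arbitrary code.

\subsection{Outline}
Section~\ref{sec:pre} contains the definitions, the known results that we use and the channel model. Section~\ref{sec:slow} proves the main theorem and derives its consequences. Sections~\ref{sec:dmc} and \ref{sec:block} deal with discrete channels and block fading. Section~\ref{sec:con} lists open problems. Two lemmas are proved in the appendix.

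\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Logarithms are natural, and all sets and functions are Borel. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $(t)_+=\max(t,0)$. The total variation distance is $d(\sP,\sP')=\frac12\|\sP-\sP'\|_1$, and $\sP(\varphi)=\int\varphi\,d\sP$. The output measure of a channel $W$ under the input measure $E$ is $EW$.

For finite measures $\sP,\sP'$ with densities $p,p'$ and for $\beta>0$, let
\[
D_\beta(\sP,\sP')=\int\frac{\beta p^2}{\beta p+p'} .
\]
The integrand is convex and positively homogeneous, so $D_\beta$ satisfies the data processing inequality. The integrand also equals $p-pp'/(\beta p+p')$, which gives
\begin{equation}\label{eq:D}
p-\frac{p'}{\beta}\le\frac{\beta p^2}{\beta p+p'}\le p-\frac{\min(p,p')}{1+\beta}.
\end{equation}
For probability measures we use the Le Cam divergence
\begin{equation}\label{eq:LC}
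\ell(\sP,\sP')=\frac12\int\frac{(p-p')^2}{p+p'}=2D_1(\sP,\sP')-1,
\qquad d^2\le\ell\le d .
\end{equation}

\subsection{Definitions and Auxiliary Results}
Let $W^{(n)}$ and $V^{(n)}$ be the channels of blocklength $n$ from the sender (Alice) to the receiver (Bob) and to the wiretapper (Eve).

\begin{definition}
An $(n,N,\lambda_1,\lambda_2,\delta)$ identification code consists of input distributions $E_i$ and $[0,1]$-valued tests $\varphi_i$, $i=1,\dots,N$, such that for all $i\ne j$
\begin{gather*}
E_iW^{(n)}(\varphi_i)\ge1-\lambda_1,\qquad E_jW^{(n)}(\varphi_i)\le\lambda_2,\\
d(E_iV^{(n)},E_jV^{(n)})\le\delta .
\end{gather*}
\end{definition}
The last condition is the secrecy condition of \cite{AZ,LDB}, and we call $\delta$ the leakage. Over a Gaussian channel, one extra channel use supplies Bob with noise, so randomized tests can be replaced by decoding sets.

\begin{definition}
Let $\lambda_1,\lambda_2,\delta\ge0$ and $\alpha:=1-\lambda_1-\lambda_2>0$. A rate $R>0$ is achievable if, for every $\epsilon>0$ and all large $n$, there is an $(n,N,\lambda_1+\epsilon,\lambda_2+\epsilon,\delta+\epsilon)$ identification code with $\log\log N\ge n(R-\epsilon)$. The secure identification capacity $C_{SID}(\lambda_1,\lambda_2,\delta)$ is the supremum of the achievable rates.
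\end{definition}
The supremum of an empty set of rates is zero. The choice $\delta=1$ removes the wiretapper.

\begin{definition}
Let $\cA,\cB$ be sets of memoryless channels with a common input alphabet. An $(m,q,\epsilon)$ wiretap code for $(\cA,\cB)$ is a randomized encoder of $q$ messages into $m$ channel uses with two properties. Over each channel in $\cA$, it can be decoded with maximal error at most $\epsilon$. Over each channel in $\cB$, the outputs of any two messages are within distance $\epsilon$. We call $(\cA,\cB)$ \emph{separable} if there is $c>0$ such that $(m,\lfloor e^{cm}\rfloor,\epsilon)$ wiretap codes exist for every $\epsilon>0$ and all large $m$.
\end{definition}
A channel $V$ is \emph{less noisy} than $W$ if $I(U;Z)\ge I(U;Y)$ for every Markov chain $U-X-(Y,Z)$, where $Y$ and $Z$ are the outputs of $W$ and $V$.

\begin{theorem}[\cite{CK,BL,WB}]\label{thm:wt}
A single pair $(W,V)$ is separable in the following cases.
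\begin{enumerate}
\item The alphabets are finite and $V$ is not less noisy than $W$.
\item Both channels are scalar Gaussian with a power constraint, and $W$ has the strictly larger signal-to-noise ratio.
\end{enumerate}
\end{theorem}
This form follows from the strong secrecy theorems by Pinsker's inequality and expurgation.

\subsection{Channel Model}
We consider the channel
\[
y_t=\mathbf Hx_t+\xi_t,\qquad z_t=\mathbf Gx_t+\xi'_t,\qquad t=1,\dots,n .
\]
Every input $x=(x_1,\dots,x_n)$ satisfies $\sum_t|x_t|^2\le nP$, where $P>0$. The noise vectors are independent over time, with laws $\mathcal N_{\mathbb C}(0,\sigma^2I)$ and $\mathcal N_{\mathbb C}(0,\sigma'^2I)$. The random matrices $\mathbf H\in\mathbb C^{N_R\times N_T}$ and $\mathbf G\in\mathbb C^{N_E\times N_T}$ are independent of input and noise, and they stay fixed during the block. Bob observes $(\mathbf H,y^n)$ and Eve observes $(\mathbf G,z^n)$. Alice knows only the laws of the matrices.

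Let $\cS$ be the cone of positive semidefinite $N_T\times N_T$ matrices, with its usual order $\preceq$. Denote by $\mu$ and $\nu$ the laws of the \emph{states}
\[
A=\mathbf H^\h\mathbf H/\sigma^2,\qquad B=\mathbf G^\h\mathbf G/\sigma'^2 .
\]
Let $W_A$ be the channel $x\mapsto A^{1/2}x+\xi$ with $\xi\sim\mathcal N_{\mathbb C}(0,I_{N_T})$. By sufficiency, we may assume that Bob observes $A$ and the output of $W_A^n$, and likewise for Eve. If $A\preceq B$, then $A^{1/2}=FB^{1/2}$ for a contraction $F$. Hence $W_A$ is a degraded version of $W_B$.

A set $\cU\subset\cS$ is \emph{increasing} if $A\in\cU$ and $A\preceq B$ imply $B\in\cU$. With $\cQ=\{Q\in\cS:\tr Q\le P\}$, put
\[
J(A,Q)=\log\det(I+A^{1/2}QA^{1/2}),\qquad C(\cU)=\max_{Q\in\cQ}\inf_{A\in\cU}J(A,Q),
\]
and $C(\emptyset)=\infty$. The function $J$ is increasing in both arguments, and $J(A,\kappa Q)\le J(A,Q)+N_T\log\kappa$ for $\kappa\ge1$.

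We use two classical facts. For compact $\cA\subset\cS$, every rate below $C(\cA)$ can be transmitted with a maximal error that tends to zero uniformly on $\cA$ \cite{RV}. Moreover, since $\preceq$ is a closed order, Strassen's theorem \cite{Str} gives
\begin{equation}\label{eq:tau}
\tau:=\min\Pr[A\not\preceq B]=\sup_{\cU\text{ increasing}}\bigl(\mu(\cU)-\nu(\cU)\bigr),
\end{equation}
where the minimum is over all couplings of $\mu$ and $\nu$.

\section{Identification for Slow Fading MIMO Wiretap Channels}\label{sec:slow}
For $R>0$ and $\theta\ge0$, define
\begin{align}
\Delta_R(\theta)&=\sup\{\mu(\cU)-\theta\nu(\cU):\ \cU\text{ increasing},\ C(\cU)\ge R\},\label{eq:Delta}\\
R^*(\alpha,\delta)&=\sup\{R>0:\ \alpha\le\theta\delta+\Delta_R(\theta)\text{ for all }\theta\ge0\}.\label{eq:Rstar}
\end{align}

\begin{theorem}\label{thm:main}
For all fading laws and all $\lambda_1,\lambda_2,\delta\ge0$ with $\lambda_1+\lambda_2<1$,
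\[
C_{SID}(\lambda_1,\lambda_2,\delta)\ge R^*(1-\lambda_1-\lambda_2,\delta).
\]
Equality holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\lambda_2=0$;
\item[(ii)] $\delta=0$;
\item[(iii)] $\mathbf H$ and $\mathbf G$ have full rank almost surely, and $N_E\ge N_T$ or $N_E\le N_R$.
\end{enumerate}
\end{theorem}

The condition in \eqref{eq:Rstar} has a simple meaning. Let $\mathcal K_R$ be the closed convex hull of the points $(\mu(\cU),\nu(\cU))$ with $\cU$ as in \eqref{eq:Delta}. The condition holds if and only if
\begin{equation}\label{eq:hull}
\mathcal K_R\text{ contains a point }(a,b)\text{ with }a\ge\alpha\text{ and }b\le\delta .
\end{equation}
Indeed, \eqref{eq:hull} clearly implies it. If \eqref{eq:hull} fails, a functional $c_1a-c_2b$ with $c_1,c_2\ge0$ strictly separates $\mathcal K_R$ from this quadrant. Since $(0,0)\in\mathcal K_R$, we have $c_1>0$, and $\theta=c_2/c_1$ violates the condition.

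Thus Alice picks a random increasing set of compound capacity at least $R$. It must contain Bob's state with probability at least $\alpha$, and Eve's state with probability at most $\delta$.

\subsection{Optimal Secure Coding Scheme}
We first show that the order of the states is the only obstruction to sending a secret.

\begin{lemma}\label{lem:share}
Nonempty compact sets $\cA,\cB\subset\cS$ are separable if and only if $A\not\preceq B$ for all $A\in\cA$ and $B\in\cB$.
\end{lemma}
\begin{proof}
The condition is necessary by degradedness. For sufficiency, fix $A\in\cA$. For each $B\in\cB$ there are a unit vector $v$ and numbers $s,t$ with
\[
v^\h Bv<s<t<v^\h Av .
\]
By compactness of $\cB$, there is a finite list of triples $(v,s,t)$ such that $v^\h Av>t$ for every triple, and each $B\in\cB$ satisfies $v^\h Bv<s$ for some triple. The first property persists in a neighborhood of $A$. By compactness of $\cA$, finitely many lists serve all of $\cA$. Let $L$ be their total number of triples.

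To send a secret in $\mathbb Z_q$, Alice writes it as a sum of uniformly random shares, one for each triple of a list. She does this independently for each list. She sends each share in its own time slot, along the beam $v$, with a scalar $(m,q,\epsilon)$ wiretap code for the gains $(t,s)$. By Theorem~\ref{thm:wt}, $q$ can grow exponentially in $m$.

A receiver in $\cA$ decodes all shares of one list, and hence the secret, with error at most $L\epsilon$. For $B\in\cB$, choose in each list one triple with $v^\h Bv<s$ and replace its share by zero. This changes the output distribution by at most $L\epsilon$. The remaining shares are independent and uniform whatever the secret is. We have thus obtained an $(Lm,q,2L\epsilon)$ wiretap code.\qed
\end{proof}

We now prove the lower bound in Theorem~\ref{thm:main}. Let $R$ satisfy \eqref{eq:hull} and let $\epsilon>0$ be small. There are finitely many increasing sets $\cU_l$ with $C(\cU_l)\ge R$, and probabilities $\pi_l$, such that
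\[
\sum_l\pi_l\mu(\cU_l)\ge\alpha-\epsilon,\qquad\sum_l\pi_l\nu(\cU_l)\le\delta+\epsilon .
\]
No $\cU_l$ contains $0$. Choose compact sets $\cA_l\subset\cU_l$ and $\cB_l\subset\cU_l^c$ with $0\in\cB_l$, $\mu(\cU_l\setminus\cA_l)\le\epsilon$ and $\nu(\cU_l^c\setminus\cB_l)\le\epsilon$. Put $\cA=\bigcup_l\cA_l$. Lemma~\ref{lem:share} applies to $(\cA,\{0\})$. Since $\cU_l$ is increasing, it also applies to $(\cA_l,\cB_l)$. If $\cA_l$ is empty, we use the all-zero encoder for this $l$.

Let $M=\lceil e^{n(R-\epsilon)}\rceil$ and $q=\lceil1/\epsilon\rceil$. By Hoeffding's inequality, a random coloring $\{1,\dots,M\}\to\mathbb Z_q$ agrees with a given one in more than $2\epsilon M$ places with probability at most $e^{-2\epsilon^2M}$. A greedy choice therefore yields $N\ge e^{2\epsilon^2M}$ colorings $T_i$, any two of which agree in at most $2\epsilon M$ places.

For message $i$, Alice draws $l$ according to $\pi$ and $u$ uniformly from $\{1,\dots,M\}$. She then sends
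\begin{enumerate}
\item $l$, with a wiretap code for $(\cA,\{0\})$;
\item $u$, with a transmission code of length $n$ for $\cA_l$;
\item the color $T_i(u)$, with a wiretap code for $(\cA_l,\cB_l)$.
\end{enumerate}
Each code has parameter $\epsilon$ and obeys the power constraint. The lengths of the first and third codes do not depend on $n$.

Suppose that Bob is interested in message $j$. If $A\in\cA$, he decodes $l$. If also $A\in\cA_l$, he decodes $u$ and the color, and he accepts exactly when the color is $T_j(u)$. In all other cases he accepts with probability $\rho=\lambda_2/(\lambda_1+\lambda_2)$, where $0/0=0$.

Let $a=\sum_l\pi_l\mu(\cA_l)\ge\alpha-2\epsilon$. The errors of the first and second kind are at most
\[
(1-a)(1-\rho)+3\epsilon\le\lambda_1+5\epsilon,\qquad(1-a)\rho+2\epsilon+3\epsilon\le\lambda_2+7\epsilon .
\]
Even if Eve is told $l$ and $u$, the leakage is at most $\sum_l\pi_l\nu(\cB_l^c)+\epsilon\le\delta+3\epsilon$. Hence $R$ is achievable.\qed

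\subsection{Characterization of the Optimal Rate}
We need the following form of the resolvability argument of \cite{HV,Hay}. It is proved in Appendix~\ref{app:res}.

\begin{lemma}\label{lem:res}
For each $n$, let $\gamma(\cdot|x)$ be sub-probability densities with respect to a measure $\mathsf m$ of total mass at most $K$, where $K$ does not depend on $n$. Assume that
\begin{enumerate}
\item[(a)] $\sup_x\int_{\{\gamma(\cdot|x)>e^{nr'}\}}\gamma(\cdot|x)\,d\mathsf m\to0$ for some $r'\in(0,R)$;
\item[(b)] for large $n$ there is a set of at most $e^{n^2}$ inputs whose densities approximate every $\gamma(\cdot|x)$ in $L^1(\mathsf m)$, with an error that tends to zero uniformly in $x$.
\end{enumerate}
If $\log\log N\ge n(R-o(1))$, then among any $N$ input distributions there are two, $E_i$ and $E_j$ with $i\ne j$, such that $\|\int\gamma(\cdot|x)\,(E_i-E_j)(dx)\|_1=o(1)$.
\end{lemma}

Let $R$ be achievable. Take a sequence of codes with parameters $\lambda_1+o(1)$, $\lambda_2+o(1)$, $\delta+o(1)$ and rate at least $R-o(1)$. Fix $0<R'<r<R$ and $\theta\ge0$. It suffices to prove
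\begin{equation}\label{eq:goal}
\alpha\le\theta\delta+\Delta_{R'}(\theta).
\end{equation}
Choose $\eta>0$ so small that $\kappa=1+2\eta N_T/P$ satisfies $r-N_T\log\kappa\ge R'$.

\subsubsection{Step 1: Sorting the inputs by covariance.}
In case (iii) with $N_E<N_T$, let $\Pi_A$ be the orthogonal projection onto the range of $A$. In all other cases let $\Pi_A=I$. In case (iii), let $\Omega_\mu$ and $\Omega_\nu$ be the sets of states of rank $\min(N_R,N_T)$ and $\min(N_E,N_T)$. In cases (i) and (ii), let both be $\cS$. Then $\mu(\Omega_\mu)=\nu(\Omega_\nu)=1$.

Call $(A,B)$ \emph{comparable} if $A\in\Omega_\mu$, $B\in\Omega_\nu$ and $A\preceq B$. Comparable pairs satisfy $\Pi_A=\Pi_B$. Indeed, in case (iii) with $N_E<N_T$ we have $N_E\le N_R$. The range of $A$ is then contained in the range of $B$ and has at least the same dimension.

Let $Q_x=\frac1n\sum_tx_tx_t^\h\in\cQ$, and let $Q_1,\dots,Q_K$ be an $\eta/2$-net of $\cQ$. Define the weights
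\[
\psi_k(A,x)=\frac{(\eta-\|\Pi_A(Q_x-Q_k)\Pi_A\|)_+}{\sum_{k'}(\eta-\|\Pi_A(Q_x-Q_{k'})\Pi_A\|)_+}.
\]
They sum to one. The denominator is at least $\eta/2$, so they are Lipschitz functions of $\Pi_AQ_x\Pi_A$, uniformly in $A$. If $\psi_k(A,x)>0$, then
\begin{equation}\label{eq:sand}
A^{1/2}Q_xA^{1/2}\preceq A^{1/2}(Q_k+\eta I)A^{1/2}\preceq A^{1/2}(Q_x+2\eta I)A^{1/2}.
\end{equation}
Finally, define the increasing sets $\cS_k=\{A:J(A,Q_k+\eta I)>r\}$.

\subsubsection{Step 2: Two messages that agree in all weak states.}
Let $\Gamma_{k,A}$ be the law $\mathcal N_{\mathbb C}(0,\Sigma)$ with $\Sigma=I+A^{1/2}(Q_k+\eta I)A^{1/2}$. On triples $(k,A,y^n)$, let $\mathsf m$ be the counting measure in $k$ times $\mu(dA)\Gamma_{k,A}^n(dy^n)$. Put
\[
\gamma(k,A,y^n|x)=\mathbf 1\{A\notin\cS_k\}\,\psi_k(A,x)\,\frac{dW_A^n(\cdot|x)}{d\Gamma_{k,A}^n}(y^n).
\]
With $s_t=A^{1/2}x_t$ and $y_t=s_t+\xi_t$, the logarithm of the last factor is
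\[
n\log\det\Sigma+\sum_t\bigl((s_t+\xi_t)^\h\Sigma^{-1}(s_t+\xi_t)-|\xi_t|^2\bigr).
\]
Suppose that $A\notin\cS_k$ and $\psi_k(A,x)>0$. By \eqref{eq:sand}, the mean of this expression is
\begin{equation}\label{eq:mean}
n\Bigl(\log\det\Sigma+\tr\bigl[\Sigma^{-1}(I+A^{1/2}Q_xA^{1/2})\bigr]-N_T\Bigr)\le n\log\det\Sigma\le nr .
\end{equation}
By \eqref{eq:sand} and $\Sigma\succeq I$, its variance is
\[
2\sum_t|\Sigma^{-1}s_t|^2+n\tr\bigl[(I-\Sigma^{-1})^2\bigr]\le3nN_T .
\]
Chebyshev's inequality gives condition (a) of Lemma~\ref{lem:res} for any $r'\in(r,R)$.

The input ball has a $1/n$-net with at most $(1+2n\sqrt{nP})^{2nN_T}$ points. Moving $x$ by $1/n$ changes the weights by $o(1)$ uniformly. By Pinsker's inequality, it changes $W_A^n(\cdot|x)$ by at most $\min(2,\sqrt{2\|A\|}/n)$ in $L^1$. Dominated convergence gives condition (b).

Let $i\ne j$ be the messages given by Lemma~\ref{lem:res}, and put
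\[
\sP_{k,A}=\int\psi_k(A,x)W_A^n(\cdot|x)\,E_i(dx),\qquad w_k(A)=\int\psi_k(A,x)\,E_i(dx).
\]
Let $\sP_A=\sum_k\sP_{k,A}=E_iW_A^n$. Define $\sP'_{k,A}$ and $\sP'_A$ in the same way from $E_j$. The lemma says that
\begin{equation}\label{eq:weak}
e(A):=\sum_{k:A\notin\cS_k}\|\sP_{k,A}-\sP'_{k,A}\|_1\quad\text{satisfies}\quad\int e\,d\mu=o(1).
\end{equation}
Write $\varphi_A=\varphi_i(A,\cdot)$. The two error conditions give
\begin{equation}\label{eq:adv0}
\int(\sP_A-\sP'_A)(\varphi_A)\,d\mu\ge\alpha-o(1).
\end{equation}
Together with \eqref{eq:weak}, this yields
\begin{equation}\label{eq:adv}
\sum_k\int_{\cS_k}(\sP_{k,A}-\sP'_{k,A})(\varphi_A)\,d\mu\ge\alpha-o(1).
\end{equation}

\subsubsection{Step 3: Extracting increasing sets.}
Call functions $g_1,\dots,g_K$ on $\cS$ \emph{admissible} if $0\le g_k\le w_k$ and $g_k(A)\le g_k(B)$ for all comparable pairs. We claim that admissible functions satisfy
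\begin{equation}\label{eq:key}
\sum_k\int_{\cS_k}g_k\,d\mu\le\theta\sum_k\int g_k\,d\nu+\Delta_{R'}(\theta).
\end{equation}
For a fixed input $x$, let
\[
F_x(A)=\sum_k\psi_k(A,x)\,\mathbf 1\{A\in\cS_k\}\,\frac{g_k(A)}{w_k(A)},
\]
with $0/0=0$. This function takes values in $[0,1]$. For comparable pairs we have $\psi_k(A,\cdot)=\psi_k(B,\cdot)$ and $w_k(A)=w_k(B)$, so $F_x(A)\le F_x(B)$. By \eqref{eq:sand}, $F_x$ vanishes outside the increasing set
\[
\cU_x=\{A:J(A,Q_x+2\eta I)>r\}.
\]
Since $(Q_x+2\eta I)/\kappa\in\cQ$, we have $C(\cU_x)\ge R'$.

Let $t\in(0,1)$ and let $\cA$ be a compact subset of $\{F_x>t\}\cap\Omega_\mu$. The set $\cU$ of states that dominate some element of $\cA$ is closed, increasing and contained in $\cU_x$. Moreover, $F_x>t$ on $\cU\cap\Omega_\nu$. Therefore
\[
\mu(\cA)\le\mu(\cU)\le\theta\,\nu(F_x>t)+\Delta_{R'}(\theta).
\]
Taking the supremum over $\cA$ and integrating over $t$ gives
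\[
\int F_x\,d\mu\le\theta\int F_x\,d\nu+\Delta_{R'}(\theta).
\]
Since $\int F_x\,E_i(dx)=\sum_k\mathbf 1_{\cS_k}g_k$, integration over $x$ proves \eqref{eq:key}.

\subsubsection{Step 4: Choice of the functions.}
For a comparable pair, a single degrading channel maps $\sP_{k,B}$ to $\sP_{k,A}$ and $\sP'_{k,B}$ to $\sP'_{k,A}$ for all $k$. By data processing, each of the following three choices is admissible.

\emph{Case (i).} Fix $\beta>0$ and let $g_k(A)=D_\beta(\sP_{k,A},\sP'_A)$. By \eqref{eq:D},
\[
g_k(A)\ge\sP_{k,A}(\varphi_A)-\sP'_A(\varphi_A)/\beta .
\]
Since $\lambda_2=0$, we have $\int\sP'_A(\varphi_A)\,d\mu=o(1)$. As $K$ and $\beta$ are fixed, \eqref{eq:adv} shows that the left side of \eqref{eq:key} is at least $\alpha-o(1)$. For densities $p=\sum_kp_k$ we have
\[
\sum_kp_k\frac{\beta p_k}{\beta p_k+p'}\le p\,\frac{\beta p}{\beta p+p'} .
\]
With \eqref{eq:D}, this gives $\sum_kg_k(B)\le D_\beta(\sP_B,\sP'_B)\le d(\sP_B,\sP'_B)+\beta$. Letting $n\to\infty$ and then $\beta\to0$ in \eqref{eq:key} proves \eqref{eq:goal}.

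\emph{Case (ii).} Let $g_k(A)=\min\{w_k(A),\ell(\sP_A,\sP'_A)^{1/2}\}$. By \eqref{eq:LC},
\begin{align*}
(\sP_A-\sP'_A)(\varphi_A)&\le\min\Bigl\{\ell(\sP_A,\sP'_A)^{1/2},\sum_{k:A\in\cS_k}w_k(A)\Bigr\}+e(A)\\
&\le\sum_{k:A\in\cS_k}g_k(A)+e(A).
\end{align*}
By \eqref{eq:weak} and \eqref{eq:adv0}, the left side of \eqref{eq:key} is at least $\alpha-o(1)$. Also $\sum_k\int g_k\,d\nu\le K(\int d(\sP_B,\sP'_B)\,d\nu)^{1/2}=o(1)$. This proves \eqref{eq:goal}.

\emph{Case (iii).} Let $g_k(A)$ be the mass of the positive part of $\sP_{k,A}-\sP'_{k,A}$. By \eqref{eq:adv}, the left side of \eqref{eq:key} is at least $\alpha-o(1)$. We show that Eve can collect the sum of these masses, because she can estimate the weights.

Fix $B\in\Omega_\nu$. Then $\Pi_B$ is the projection onto the range of $B$. The matrix
\[
\frac1n\sum_tz_tz_t^\h-I-B^{1/2}Q_xB^{1/2}
\]
has mean square norm $O(1/n)$, uniformly in $x$. Using the pseudoinverse of $B^{1/2}$, Eve obtains a uniformly consistent estimate of $\Pi_BQ_x\Pi_B$. She projects it onto the compact convex set $\Pi_B\cQ\Pi_B$ and inserts it into the weights. This gives functions $\tilde\psi_k(z^n)\ge0$ with sum one such that $\sup_x\E|\tilde\psi_k-\psi_k(B,x)|\to0$.

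Let $\mathcal E_k$ be a positive set in the Hahn decomposition of $\sP_{k,B}-\sP'_{k,B}$. The test $\sum_k\tilde\psi_k\mathbf 1_{\mathcal E_k}$ takes values in $[0,1]$, so
\[
\sum_kg_k(B)=(\sP_B-\sP'_B)\Bigl(\sum_k\tilde\psi_k\mathbf 1_{\mathcal E_k}\Bigr)+o(1)\le d(\sP_B,\sP'_B)+o(1).
\]
By dominated convergence, $\sum_k\int g_k\,d\nu\le\delta+o(1)$. Now \eqref{eq:key} gives \eqref{eq:goal}, and Theorem~\ref{thm:main} is proved.\qed

\subsection{Consequences and Examples}
The two corollaries hold for all fading laws and all numbers of antennas.

\begin{corollary}\label{cor:tau}
If $\alpha-\delta>\tau$, then $C_{SID}(\lambda_1,\lambda_2,\delta)=0$. If $\tau>0$, then $\tau$ is the supremum of $\alpha-\delta$ over all parameters with positive capacity.
\end{corollary}
\begin{proof}
For any two messages, $A\mapsto d(E_iW_A^n,E_jW_A^n)$ is increasing and takes values in $[0,1]$. An optimal coupling in \eqref{eq:tau} therefore gives $\alpha\le\delta+\tau$ for every code with at least two messages.

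Conversely, let $\cU$ be increasing with $\mu(\cU)>\nu(\cU)$. Then $0\notin\cU$, so the sets $\cU_R=\cU\cap\{A:J(A,PI/N_T)\ge R\}$ increase to $\cU$ as $R\downarrow0$. For small $R$, the rate $R$ is achievable with $\alpha=\mu(\cU_R)$ and $\delta=\nu(\cU)$.\qed
\end{proof}

\begin{corollary}\label{cor:dich}
We have $C_{SID}(0,0,0)=C(\operatorname{supp}\mu)$ if $\tau=1$, and $C_{SID}(0,0,0)=0$ otherwise.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:tau}, we may assume $\tau=1$. Let $0<R\le C(\operatorname{supp}\mu)$. For some $Q\in\cQ$, the increasing set $\{J(\cdot,Q)\ge R\}$ has $\mu$-measure one. Intersecting it with nearly optimal sets in \eqref{eq:tau} gives $\Delta_R(\theta)=1$ for all $\theta$.

Conversely, if $\Delta_R(0)=1$, there are $Q^{(m)}\in\cQ$ with $\mu(J(\cdot,Q^{(m)})\ge R)\to1$. A limit point $Q$ satisfies $J(\cdot,Q)\ge R$ almost everywhere, and hence on $\operatorname{supp}\mu$.\qed
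\end{proof}

For fixed matrices, the capacity in Corollary~\ref{cor:dich} is the waterfilling capacity of the main channel if $A\not\preceq B$, and zero otherwise. This is the MIMO version of the main theorem of \cite{LDB}.

\begin{example}[Zero secrecy capacity]
Let $N_T=1$, let $\mu$ be uniform on $[1,2]$ and let $\nu$ be uniform on $[0,1]$. Then $\tau=1$ and $C_{SID}(0,0,0)=\log(1+P)$. Now consider transmission codes whose error and information leakage vanish on average over the fading. By degradedness, both also vanish at the fixed gains $1+\epsilon$ and $1-\epsilon$. By \cite{LH}, the rate is at most $\log\frac{1+(1+\epsilon)P}{1+(1-\epsilon)P}$ for every small $\epsilon>0$. Hence the secrecy capacity is zero.
\end{example}

\begin{example}[A price for security]
Let Bob's state be $\diag(4,0)$ or $\diag(0,1)$ with equal probability, and let Eve's state be $\diag(4,0)$. An increasing set that excludes Eve can contain only the second of Bob's states. Theorem~\ref{thm:main} gives
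\[
C_{SID}(\tfrac12,0,0)=\log(1+P)<\log(1+4P)=C_{SID}(\tfrac12,0,1).
\]
\end{example}

\begin{example}[Rayleigh fading]
Let $N_R=N_E$. Let $\mathbf H/\sigma$ and $\mathbf G/\sigma'$ have independent entries with laws $\mathcal N_{\mathbb C}(0,a)$ and $\mathcal N_{\mathbb C}(0,b)$, where $a>b>0$. Case (iii) applies. The density $d\nu/d\mu=(a/b)^{N_RN_T}e^{-(1/b-1/a)\tr A}$ is decreasing, so
\[
\Delta_R(\theta)=\sup_{Q\in\cQ}\int_{\{J(\cdot,Q)\ge R\}}\Bigl(1-\theta\frac{d\nu}{d\mu}\Bigr)_+d\mu .
\]
It thus suffices to use sets of the form $\{A:J(A,Q)\ge R,\ \tr A>t\}$.
\end{example}

\begin{example}[The excluded case]\label{ex:cancel}
Let $(N_R,N_E,N_T)=(1,2,3)$ and $\sigma=\sigma'=1$. Let $\mathbf H$ be a uniformly chosen row of $I_3$, and let $\mathbf G$ consist of a uniformly chosen pair of rows. Take $\lambda_1=\frac23$, $\lambda_2=\frac14$ and $\delta=\frac1{12}$, so that $\alpha=\delta$.

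An increasing set with $C(\cU)>\log(1+P/3)$ contains at most two of Bob's states. If it contains one, then $\nu(\cU)\ge\frac23$. If it contains two, then $\nu(\cU)=1$. Hence $\mu(\cU)\le\frac23\nu(\cU)$, and $R^*(\alpha,\delta)\le\log(1+P/3)$.

Nevertheless, $\log(1+P/2)$ is achievable. The greedy choice above gives $\frac12e^{2\epsilon^2M}$ binary colorings, any two of which agree in a fraction $\frac12\pm\epsilon$ of the places. Alice activates one of the six nonempty proper subsets of her antennas, chosen uniformly. Each active antenna sends a short preamble and the same codeword for $(u,c)$, at power $P/2$. Here $c=T_i(u)$ if two antennas are active, and $c=1-T_i(u)$ if one is active.

Bob accepts $j$ if his antenna is active and $c=T_j(u)$. Up to $\epsilon+o(1)$, this has probability $\frac13$ for $j=i$ and $\frac14$ otherwise. If exactly one of Eve's antennas is active, then $c$ is uniform given $u$, and nothing leaks. Both are active with probability $\frac16$, so the leakage is at most $\frac16(\frac12+\epsilon)$. The code gains because the leakages of two covariances that Eve cannot distinguish cancel each other.
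\end{example}

\section{Identification for Mixed Discrete Wiretap Channels}\label{sec:dmc}
In this section, $\cS$ is the set of all stochastic matrices from a finite set $\cX$ to a finite set $\cY$. Bob's and Eve's memoryless channels are drawn once from arbitrary laws $\mu$ and $\nu$ on $\cS$, and each of them knows their own channel. Write $W\preceq V$ if $V$ is less noisy than $W$. This relation is closed, reflexive and transitive. Let $\cQ$ be the set of distributions on $\cX$, and let $J(W,Q)$ be the mutual information. Define $C(\cU)$, $\Delta_R$ and $R^*$ as before.

\begin{theorem}\label{thm:dmc}
In this setting, nonempty compact sets $\cA,\cB$ are separable if and only if no channel in $\cB$ is less noisy than a channel in $\cA$. If $\lambda_1+\lambda_2<1$, and $\lambda_2=0$ or $\delta=0$, then
\[
C_{SID}(\lambda_1,\lambda_2,\delta)=R^*(1-\lambda_1-\lambda_2,\delta).
\]
\end{theorem}
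The first statement is a single-letter criterion for a positive compound secrecy rate, the condition on which the dichotomy of \cite{BD} rests. For a single pair with zero secrecy capacity, the second statement sharpens the converse of \cite{AZ}: the capacity $C_{SID}(\lambda_1,0,\delta)$ is zero whenever $\lambda_1+\delta<1$.

\begin{proof}
If $W\preceq V$, then $W^n\preceq V^n$ \cite{PW}. By \cite[Theorem~1]{MP}, this implies $\chi^2(EW^n\|E'W^n)\le\chi^2(EV^n\|E'V^n)$ for all input distributions $E,E'$. If $\sP$ has mass $w>0$ and $\sP'$ has mass one, then
\[
D_\beta(\sP,\sP')=\frac{\beta w^2}{\beta w+1}\Bigl(1+\chi^2\Bigl(\frac{\sP}{w}\Big\|\frac{\beta\sP+\sP'}{\beta w+1}\Bigr)\Bigr).
\]
Hence, for fixed input measures, $D_\beta$ and $\ell$ are increasing in the channel. By \eqref{eq:LC}, the condition for separability is necessary.

For sufficiency, let $W\not\preceq V$. By Theorem~\ref{thm:wt}, there is a code with two messages whose errors and leakage are below $\frac1{50}$. By continuity, it keeps these properties on neighborhoods of $W$ and $V$. Regard it as a channel with binary input. In the first neighborhood, the receiver can degrade this channel to a binary symmetric channel with crossover probability $\frac1{50}$. In the second, it is a degraded version of an erasure channel with erasure probability $\frac{49}{50}$. The former channel has the larger capacity, so the two neighborhoods are separable by Theorem~\ref{thm:wt}.

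We use these codes in place of the beams in the proof of Lemma~\ref{lem:share}. This proves the first statement. The direct part is then unchanged, with a constant channel in place of the state $0$ and with the compound coding theorem of \cite{BBT}.

For the converse, partition $\cQ$ into $K$ cells of $L^1$-diameter at most $\eta$, with representatives $Q_k$. Let $\psi_k(x)$ indicate that the type of $x$ lies in cell $k$. Put
\[
\cS_k=\{W:J(W,Q_k)>r\},\qquad\Gamma_{k,W}=(1-\sqrt\eta)\,Q_kW+\sqrt\eta/|\cY| .
\]
For $x$ in cell $k$, the log-likelihood ratio of Step~2 has variance $O(n)$, uniformly in $W$ and $x$. Its mean is at most
\[
n\bigl(J(W,Q_k)-\log(1-\sqrt\eta)+\eta\log(|\cY|/\sqrt\eta)\bigr).
\]
This gives condition (a) of Lemma~\ref{lem:res} for small $\eta$. Condition (b) holds because there are only $|\cX|^n$ inputs. Step~3 applies with $\Omega_\mu=\Omega_\nu=\cS$ and with $\cU_x=\cS_k$ for $x$ in cell $k$. Cases (i) and (ii) of Step~4 use only the monotonicity of $D_\beta$ and $\ell$, which was shown above.\qed
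\end{proof}

\section{Identification for Block Fading MIMO Wiretap Channels}\label{sec:block}
We return to the Gaussian model. The states are now drawn anew from $\mu$ and $\nu$ after every $T$ channel uses, independently of the past, and they remain known to the respective receivers. Assume $\int\tr A\,d\mu<\infty$. The transmission capacity of the main channel is \cite{Tel}
\[
C_{\mathrm{erg}}=\max_{Q\in\cQ}\int J(A,Q)\,d\mu .
\]
Let $C_{SID}^{(T)}$ be the secure identification capacity with $\lambda_1=\lambda_2=\delta=0$.

\begin{theorem}\label{thm:block}
Under these assumptions the following hold.
\begin{enumerate}
\item[(a)] If $\tau=0$, then $C_{SID}^{(T)}=0$ for every $T$.
\item[(b)] If $\tau>0$, then $C_{SID}^{(T)}=C_{\mathrm{erg}}$ for all $T\ge T_0(\mu,\nu,P)$.
\item[(c)] For every $N_T\ge2$ and every $T$, there are finitely supported laws $\mu,\nu$ with $\tau>0$ and $C_{SID}^{(T)}=0$ for all $P$.
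\end{enumerate}
\end{theorem}

Part (c) rests on the following obstruction to secret sharing within a single block. It is proved in Appendix~\ref{app:conv}.

\begin{lemma}\label{lem:conv}
Let $\Lambda_1,\Lambda_2$ be real positive definite $m\times m$ matrices, and let $\Lambda_3=(\Lambda_1+\Lambda_2)/2$. There is $c\in(0,1)$ with the following property. Let $V$ be any random vector in $\mathbb R^m$, let $\E f(V)^2<\infty$, and let $Y_s=V+\xi_s$ with $\xi_s\sim\mathcal N(0,\Lambda_s^{-1})$ independent of $V$. Then the numbers $G_s=\E\bigl[\E[f(V)|Y_s]^2\bigr]$ satisfy
\[
G_1+G_2\le G_3+(2-c)\,\E f(V)^2 .
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:block}]
(a) There is a coupling with $A\preceq B$ almost surely. Eve can therefore simulate Bob's observation block by block. Every code with two messages then has $\alpha\le\delta$.

(b) By \eqref{eq:tau}, there are an increasing set $\cU$ and compact sets $\cA\subset\cU$, $\cB\subset\cU^c$ with $a:=\mu(\cA)>b:=\nu(\cB^c)$. Let $h$ be the binary entropy function, and choose $\epsilon\in(0,\frac12)$ with
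\[
a(\log2-h(\epsilon))>(b+\epsilon)\log2 .
\]
For large $T$, Lemma~\ref{lem:share} gives a $(T,2,\epsilon)$ wiretap code for $(\cA,\cB)$. We use it in each block. Bob decodes if $A\in\cA$ and declares an erasure otherwise. For a uniform bit, his mutual information is at least $a(\log2-h(\epsilon))$. Eve's two output laws are within distance $b+\epsilon$. Her channel is therefore a degraded version of an erasure channel of capacity $(b+\epsilon)\log2$.

By Theorem~\ref{thm:wt}, a color can now be sent reliably and secretly in a number of blocks that does not depend on $n$. Sending $u$ at a rate close to $C_{\mathrm{erg}}$, followed by $T_i(u)$, proves the direct part.

For the converse, use the weights of Step~1 with $\Pi_A=I$. For one block in state $A$, take the reference law $(1-\eta)\Gamma_{k,A}^T+\eta\Gamma_0$, where $\Gamma_0$ has a density proportional to $(1+|y|^2)^{-N_TT-1}$. Let $\iota_l$ be the log-likelihood ratio of block $l$, with input $x_{(l)}$ and output $y_{(l)}$, against this law. All states have the same law. So for $\psi_k(x)>0$, the computation in \eqref{eq:mean} gives
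\[
\E\sum_l\iota_l\le n\bigl(C_{\mathrm{erg}}+N_T\log\kappa-\log(1-\eta)\bigr).
\]
The component $\Gamma_0$ ensures $\iota_l\le c_1(1+|y_{(l)}|)$ for a constant $c_1$. Also $\Pr[\iota_l<-t]\le e^{-t}$. Hence $\E\iota_l^2\le c_2(1+|x_{(l)}|^2)$, and the sum of these independent terms has variance $O(n)$.

Apply Lemma~\ref{lem:res} with $\gamma=\psi_k(x)\exp\sum_l\iota_l$. Condition (a) holds for any $R>C_{\mathrm{erg}}$ if $\eta$ is small. Condition (b) follows from the net of Step~2, Pinsker's inequality and $\int\tr A\,d\mu<\infty$. At such a rate, two messages therefore have asymptotically the same output law at Bob, which is impossible.

(c) Let $M_1=\diag(3,1,1,\dots,1)$, $M_2=\diag(1,3,1,\dots,1)$, $M_3=(M_1+M_2)/2$ and $A_s=(I+M_s^{-1})^{-1}$. Let $V$ be the output of one block in the state $I$. The output in the state $A_s$ is equivalent to $V$ plus independent noise of covariance $M_s^{-1}$ per channel use. Lemma~\ref{lem:conv} thus applies in real dimension $2N_TT$ and gives a constant $c$.

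Let $\mu$ give mass $\frac13$ to each of $A_1,A_2,0$. Let $\nu$ give the masses $\frac13,\frac{2-c}3,\frac c3$ to $A_3,I,0$. The states above $A_1$ or $A_2$ form an increasing set that contains $I$ but not $A_3$. Hence $\tau\ge c/3$. Applying the lemma to $f-\E f(V)$ shows that, in one block and for every $f$,
\begin{equation}\label{eq:block}
\E\bigl[\E[f(V)|\text{Bob's observation}]^2\bigr]\le\E\bigl[\E[f(V)|\text{Eve's observation}]^2\bigr].
\end{equation}

Let a uniform sign $U$ select one of two messages of a code. For any observation $O$, the Le Cam divergence of its two conditional laws is $\E[\E[U|O]^2]$. Replace Bob's blocks by Eve's blocks one at a time. At each step, condition on the observations $O'$ of the other blocks and apply \eqref{eq:block} to $f(V)=\E[U|O',V]$. The divergence never decreases. By \eqref{eq:LC}, every code with two messages has $\alpha^2\le\delta$, so $C_{SID}^{(T)}=0$.\qed
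\end{proof}

\section{Conclusions}\label{sec:con}
Under slow fading, secure identification is governed by the increasing sets of channel states. They give the exact capacity of MIMO wiretap channels in the three cases of Theorem~\ref{thm:main}, and of mixed discrete wiretap channels when $\lambda_2=0$ or $\delta=0$. No knowledge of the secrecy capacity is needed.

Two questions remain open. The first is the capacity for $\lambda_2>0$ and $\delta>0$ outside case (iii). By Example~\ref{ex:cancel}, the answer must account for leakages that cancel. The second is an explicit criterion for secure identification over MIMO block fading channels at a given coherence time. By Theorem~\ref{thm:block}, this criterion must depend on the coherence time.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:res}}\label{app:res}
Fix $r''\in(r',R)$ and let $M=\lceil e^{nr''}\rceil$. Put $\bar\gamma=\gamma\,\mathbf 1\{\gamma\le e^{nr'}\}$, so that $\int\bar\gamma(\cdot|x)^2\,d\mathsf m\le e^{nr'}$. Draw $X_1,\dots,X_M$ independently from an input distribution $E$. By the Cauchy--Schwarz inequality,
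\[
\E\Bigl\|\frac1M\sum_{s=1}^M\bar\gamma(\cdot|X_s)-\int\bar\gamma(\cdot|x)\,E(dx)\Bigr\|_1\le\sqrt{Ke^{nr'}/M}\to0 .
\]
By (a), replacing $\bar\gamma$ by $\gamma$ costs $o(1)$. By (b), replacing each $X_s$ by a point of the finite set also costs $o(1)$. Both bounds are uniform in $E$. Every $\int\gamma(\cdot|x)E(dx)$ is therefore within $o(1)$ of the average over one of at most $e^{n^2M}$ lists. For large $n$ we have $N>e^{n^2M}$, so two of the distributions share a list.\qed

\subsection{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
We may assume $\E f(V)^2=1$. The numbers $1-G_1$, $1-G_2$ and $G_3$ are nonnegative. It therefore suffices to show that they cannot all be at most $c$, for some $c$ that depends only on $\Lambda_1$ and $\Lambda_2$. Suppose that $1-G_1\le c$ and $1-G_2\le c$.

Let $\pi$ be the law of $V$. The vector $\Lambda_s\xi_s$ has law $\mathcal N(0,\Lambda_s)$. If $V=v$ and $\Lambda_s\xi_s=\vartheta$, then the posterior law of $V$ given $Y_s$ is $e_s(v')\pi(dv')/Z_s$, where
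\[
e_s(v')=\exp\Bigl(\vartheta^{\mathsf T}(v'-v)-\tfrac12(v'-v)^{\mathsf T}\Lambda_s(v'-v)\Bigr),\qquad Z_s=\int e_s\,d\pi .
\]
Write $\langle\cdot\rangle_s$ for the mean under this law. For $\rho>0$ and $f(v)\ne0$, define two functions of $(v,\vartheta)$:
\[
a_s=\frac{\langle(f(v')-f(v))^2\rangle_s}{f(v)^2},\qquad b_s=\langle\mathbf 1\{|v'-v|>2\rho\}\rangle_s .
\]
Let $\mathbb P_s$ be the product of the probability measures $f(v)^2\pi(dv)$ and $\mathcal N(0,\Lambda_s)$.

For $s\in\{1,2\}$, let $V'$ be a conditionally independent copy of $V$ given $Y_s$. Then
\[
\int a_s\,d\mathbb P_s\le\E(f(V')-f(V))^2=2(1-G_s)\le2c .
\]
If $|V'-V|>2\rho$, then $V$ or $V'$ is farther than $\rho$ from $Y_s$. The pair $(V',Y_s)$ has the same law as $(V,Y_s)$, and $f(V)^2\le2f(V')^2+2(f(V)-f(V'))^2$. Hence
\[
\int b_s\,d\mathbb P_s\le3\Pr[|\xi_s|>\rho]+4c .
\]

The density of $\mathbb P_3$ with respect to $\mathbb P_s$ is a fixed function of $\vartheta$. So there is $\zeta>0$, independent of $\pi$ and $f$, such that $\mathbb P_s(\mathcal E)\le\zeta$ implies $\mathbb P_3(\mathcal E)\le\frac18$. Choose first $\rho$ large and then $c$ small. By Markov's inequality, the events $\{a_s>\sqrt c\}$ and $\{b_s>\frac12\}$ then have $\mathbb P_s$-probability at most $\zeta$. With $\mathbb P_3$-probability at least $\frac12$, we therefore have
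\begin{equation}\label{eq:good}
a_s\le\sqrt c\quad\text{and}\quad b_s\le\tfrac12\qquad\text{for }s=1,2 .
\end{equation}

Assume \eqref{eq:good}. For $|v'-v|\le2\rho$ we have $e_3\ge e^{-2\rho^2\|\Lambda_3\|}e_s$. Hence $Z_3\ge\frac12e^{-2\rho^2\|\Lambda_3\|}Z_s$ for $s=1,2$. Since $e_3=\sqrt{e_1e_2}$, the Cauchy--Schwarz inequality gives $Z_3a_3\le\sqrt{Z_1a_1Z_2a_2}$. For $c$ small enough, it follows that
\[
a_3\le2e^{2\rho^2\|\Lambda_3\|}\sqrt c\le\tfrac14 ,
\]
and so $\langle f\rangle_3^2\ge f(v)^2/4$. Integrating over the event \eqref{eq:good} yields $G_3\ge\frac18$. We finally require $c<\frac18$, so that $G_3>c$.\qed

\end{document}
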